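\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{mydef}{Definition}

\newcommand{\rfd}{\textsc{MinRF}\xspace}
\newcommand{\sg}{\textsc{SchedGr}\xspace}
\newcommand{\rw}{\textsc{Reweight}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eu}{\mathrm{e}}

\title{Tight Bicriteria Bounds for\\ Minimum Robust Multi-Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Minimum Robust Multi-Submodular Cover for Fairness (\rfd): given $m$ monotone submodular functions on $n$ elements, find a smallest set on which every function meets its threshold even after any $r$ elements are removed. Nguyen and Thai reach a $1-\alpha$ fraction of every threshold with approximation ratio $O(r\ln\frac m\alpha+r^2\ln n)$, in time $n^{O(r)}\poly(n,m)$. We give a deterministic algorithm with ratio
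\[
O\Big(\ln m+s+s\ln\frac1{\alpha s}\Big),\qquad s=\min\{r+1,\,1/\alpha\},
\]
and running time $(2/\alpha)^{O(r)}\poly(n,m)$. The ratio does not depend on $n$, and for fixed $\alpha$ it is $O(1+\ln m)$ for any number of removals. We also prove matching lower bounds. Whenever $r$ is polylogarithmic in $m/\alpha$, the ratio is optimal up to an absolute constant among quasi-polynomial-time algorithms, unless NP has such algorithms. For $\alpha\le 1/50$, every ratio independent of $n$ requires $(1/\alpha)^{\Omega(r)}$ queries.
\end{abstract}

\section{Introduction}

Minimum submodular cover asks for the fewest elements of a ground set $V$ that bring a monotone submodular function up to a given threshold \cite{wolsey}. Many applications add two requirements. The first is that several functions must be covered together, such as the influence reached in each community of a social network, or the utility of each user of a shared recommendation list. The second is that some selected elements may fail, and nothing is known about which. Nguyen and Thai \cite{nt} combined these requirements in the following problem.

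\begin{mydef}[\rfd]
The input consists of a set $V$ of $n$ elements, value oracles for monotone submodular functions $f_1,\dots,f_m:2^V\to\mathbb R_{\ge0}$, thresholds $T_1,\dots,T_m$, and an integer $r\ge0$. A set $S\subseteq V$ is feasible if $f_i(S\setminus Z)\ge T_i$ whenever $i\in[m]$ and $|Z|\le r$. The goal is a feasible set of minimum size.
\end{mydef}

A bicriteria algorithm with slack $\alpha\in(0,1)$ only has to guarantee $f_i(S\setminus Z)\ge(1-\alpha)T_i$. The size of its output is compared with the optimum for the original thresholds. The main theorem of \cite{nt} gives such an algorithm, \textsc{AlgR}, with ratio $O(r\ln\frac m\alpha+r^2\ln n)$. \textsc{AlgR} examines all $r$-subsets of its current solution, which can take $n^{\Theta(r)}$ queries. The inapproximability bound of \cite{nt} is $(1-\epsilon)\ln m$, and it holds already for $r=0$. These results leave open how much robustness adds to the approximation ratio.

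\paragraph{Contribution.}
We show that robustness and slack together add the term
\begin{equation}\label{eq:rho}
\rho(r,\alpha)=s\Big(1+\ln\frac1{\alpha s}\Big),\qquad s=\min\{r+1,\,1/\alpha\}.
\end{equation}
It satisfies $1\le\rho(r,\alpha)\le\min\{\frac1\alpha,\,(r+1)(1+\ln\frac1\alpha)\}$.

Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm, \rw, with ratio $O(\ln m+\rho(r,\alpha))$ and running time $(2/\alpha)^{O(r)}\poly(n,m)$. The ratio has no dependence on $n$, the term $\ln m$ is not multiplied by $r$, and the ratio stops growing once $r$ reaches $1/\alpha$. Moreover, $r$ no longer appears in the exponent of $n$.

\rw starts from a greedy algorithm, \sg (Theorem~\ref{thm:greedy}). For fixed $r$ and $\alpha$, \sg alone has ratio $\ln m+O(1)$, with the same leading constant as the set cover lower bound. Table~\ref{tab} compares the guarantees.

We complement the algorithms with two lower bounds. Theorem~\ref{thm:query} shows that $(1/\alpha)^{\Omega(r)}$ queries are needed, even with slack and even if the instance is promised to be feasible. Theorem~\ref{thm:hard} shows that the ratio $\ln m+\rho(r,\alpha)$ is optimal up to a constant factor when $r$ is polylogarithmic in $m/\alpha$.

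\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Ratio & Time, up to $\poly(n,m)$\\
\midrule
\textsc{AlgR} \cite{nt} & $O(r\ln\frac m\alpha+r^2\ln n)$ & $n^{O(r)}$\\[2pt]
Greedy on all removals, as in \cite{krause} & $\ln\frac m\alpha+r\ln n+1$ & $n^{r}$\\[2pt]
\sg & $\ln m+(r+1)(5+\ln\frac1\alpha)$ & $(14/\alpha)^r$\\[2pt]
\rw & $O(\ln m+\rho(r,\alpha))$ & $(2/\alpha)^{O(r)}$\\
\bottomrule
\end{tabular}
\caption{Bicriteria guarantees for \rfd with slack $\alpha$.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Related Work}

For $r=0$, Krause et al.\ \cite{krause} truncate the functions, add them, and apply the greedy algorithm of Wolsey \cite{wolsey}. Nguyen and Thai \cite{nt} analyze this method and two variants for real-valued functions, and obtain ratio $O(\ln\frac m\alpha)$. Chekuri et al.\ \cite{ciqvz} and Bajpai, Chekuri and Kulkarni \cite{bck} give bicriteria bounds for sparse systems of constraints and for fixed $m$. Neither of the last two papers allows removals.

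For $r>0$, one can treat each function $f_i(\cdot\setminus Z)$ as a separate constraint, as in the treatment of sensor failures in \cite{krause}. Adjiashvili, Stiller and Zenklusen \cite{asz} give a logarithmic approximation for matroid bases with an explicit list of failures. Enumeration is set aside in \cite{nt} because of its cost, but its ratio $1+\ln\big(m\binom nr/\alpha\big)$ is better than that of \textsc{AlgR}, and it is the best earlier ratio we know for general \rfd. It remains preferable to our algorithms when $1/\alpha$ is much larger than $n$. For $r=1$, \cite{nt} also gives a ratio that grows linearly with the size of a non-robust solution. Theorem~\ref{thm:greedy} gives $O(1+\ln\frac m\alpha)$ in that case.

Robust submodular maximization \cite{osu,bmsc} has the same removal model. Its algorithms keep the size fixed and lose a constant factor in value, so they do not reach an arbitrary fraction $1-\alpha$ of the thresholds. When $m=1$ and the function is a matroid rank, Bentert et al.\ \cite{bfgm} and Kundu, Nandi and Saurabh \cite{kns} give exact algorithms parameterized by the rank and $r$. The latter paper bounds the number of small cocircuits through an element by a binomial coefficient, using deletion and contraction. Our count of schedules in Section~\ref{sec:small} is an approximate analogue for submodular functions.

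Our proofs use several known ideas. Following all possible failure histories with one potential is in the spirit of Berlekamp's volume argument \cite{berlekamp}. Lemma~\ref{lem:key} is an inequality of knapsack-cover type \cite{carr}, and we use it after selecting the elements of large fractional value, as in \cite{ky}. The outer loop of \rw is the reweighting method of Clarkson \cite{clarkson} and of Br\"onnimann and Goodrich \cite{bg}. Its rounding step uses Clarkson--Shor subsampling \cite{cs} and a pessimistic estimator \cite{raghavan}. The query lower bound hides a random set, as in \cite{sf,nt}. The hardness proof embeds the set cover gadget of Lund and Yannakakis \cite{ly} in a minimum of modular functions, a construction related to the matroids of \cite{bh,bksyy}.

\subsection{Definitions \& Complexity}

As in \cite{nt}, we replace $f_i$ by $\min\{f_i/T_i,1\}$, or by the constant $1$ if $T_i=0$. All functions then take values in $[0,1]$, and all thresholds are $1$. We write $\Delta_ef(A)=f(A\cup\{e\})-f(A)$, which is zero for $e\in A$.

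\begin{mydef}[\cite{nt}]
A set $S$ is \textbf{$(r,\alpha)$-robust} if $f_i(S\setminus Z)\ge1-\alpha$ for all $i\in[m]$ and $|Z|\le r$.
\end{mydef}

An instance is \emph{feasible} if it has an $(r,0)$-robust set. In that case $S^*$ denotes a smallest one, and $\OPT=|S^*|$. An algorithm has \emph{ratio $\lambda$ with slack $\alpha$} if both of the following hold:
\begin{itemize}
\item On a feasible instance, it returns an $(r,\alpha)$-robust set of size at most $\lambda\cdot\OPT$.
\item On any other instance, it returns an $(r,\alpha)$-robust set or reports infeasibility.
\end{itemize}
We assume that $\emptyset$ is not feasible and that $r<n$, since the other cases are trivial. Running time counts oracle calls and arithmetic operations.

The first lemma is our only use of the robustness of $S^*$. It says that $S^*$ keeps a large total marginal gain when every single gain is capped.

\begin{lemma}\label{lem:key}
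Let $A,X\subseteq V$ and $\theta\ge0$, and let $b\ge0$ be an integer with $|X|+b\le r$. For every $i$,
\[
\sum_{e\in S^*\setminus X}\min\{\Delta_ef_i(A),\theta\}\ \ge\ \min\{1-f_i(A),\,(b+1)\theta\}.
\]
\end{lemma}
\begin{proof}
Let $Y=\{e\in S^*\setminus X:\Delta_ef_i(A)>\theta\}$. If $|Y|\ge b+1$, the sum is at least $(b+1)\theta$. Otherwise $|X\cup Y|\le r$, so $f_i(S^*\setminus(X\cup Y))=1$. The terms with $e\notin Y$ are not capped, and by submodularity and monotonicity they add up to at least $1-f_i(A)$.
\end{proof}

The second lemma bounds the loss caused by a removal.

\begin{lemma}\label{lem:loss}
Let $A$ be an ordered set, let $A_{<e}$ be the set of elements before $e$, and let $\mu_e=\Delta_ef_i(A_{<e})$. For every $Z$, we have $f_i(A\setminus Z)\ge f_i(A)-\sum_{e\in A\cap Z}\mu_e$.
\end{lemma}
\begin{proof}
By submodularity,
\[
f_i(A\setminus Z)=f_i(\emptyset)+\sum_{e\in A\setminus Z}\Delta_ef_i(A_{<e}\setminus Z)\ \ge\ f_i(\emptyset)+\sum_{e\in A\setminus Z}\mu_e .
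\]
The claim follows because $f_i(A)=f_i(\emptyset)+\sum_{e\in A}\mu_e$.
\end{proof}

We also use the following standard property of small-bias sample spaces.

\begin{fact}[\cite{nn,aghp}]\label{fact:bias}
Given a finite set $W$ and $\eta\in(0,1)$, one can construct in deterministic time $\poly(|W|,1/\eta)$ a multiset $\mathcal Q$ of subsets of $W$ such that a uniformly random $Q\in\mathcal Q$ satisfies
\[
\big|\Pr[Q\cap I=J]-2^{-|I|}\big|\le\eta\qquad\text{for all }J\subseteq I\subseteq W .
\]
\end{fact}

We now state the two lower bounds. Their proofs are in the Appendix. It is shown in \cite{nt} that deciding exact feasibility takes exponentially many queries. That proof relies on a very small gap in value, so it does not apply to algorithms with a fixed slack. The next theorem does.

\begin{theorem}\label{thm:query}
Let $r\ge1$, $0<\alpha\le1/50$ and $\lambda\ge1$. Suppose that on every feasible instance with $m=1$, a randomized algorithm returns an $(r,\alpha)$-robust set of size at most $\lambda\cdot\OPT$ with probability at least $2/3$. Then its worst-case number of queries on instances with $n=O(\lambda r/\alpha^2)$ is at least $\frac13(24\alpha)^{-r/2}$.
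\end{theorem}

To cover all relative sizes of $m$, $r$ and $1/\alpha$ in one statement, we let them depend on a common parameter $\ell$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $m,r,\alpha$ be functions of an integer $\ell$, computable in time $\poly(\ell)$, such that $\ell\le m/\alpha\le\ell^2$ and $r\le(\ln\ell)^{O(1)}$ for large $\ell$. Suppose that for all large $\ell$, a deterministic algorithm has ratio $c\,(\ln m+\rho(r,\alpha))$ with slack $\alpha$ on instances with these parameters.
\begin{enumerate}
\item If its time is quasi-polynomial in $n$ and $\ell$, then NP has quasi-polynomial-time algorithms.
\item If its time is polynomial in $n$ and $\ell$, and $\rho(r,\alpha)=O(\ln\ell)$, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

\rw runs in quasi-polynomial time throughout this range, and in polynomial time when $r\ln\frac2\alpha=O(\ln\ell)$. Two special cases show the effect of the term $\rho$. With $m=1$, $\alpha=1/\ell$ and fixed $r$, some ratio $\Omega((r+1)\ln\frac1\alpha)$ is NP-hard to achieve. With $m=\ell$ and $r+1=1/\alpha=\lceil C\ln\ell\rceil$ for a large constant $C$, we see that no polynomial-time algorithm has ratio $O(\ln\frac m\alpha)$ uniformly in $r$, unless $\mathrm P=\mathrm{NP}$.

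\section{Algorithm when $r$ is small (\sg)}\label{sec:small}

A removal set is usually described by the names of its elements, which gives $\binom nr$ possibilities. \sg instead describes it by the moments at which it takes away an element of large marginal gain. The number of such descriptions does not depend on $n$. They can also be listed before the solution is known, so one greedy run handles all of them together.

Fix $\epsilon\in(0,1)$ and let $L=(r+1)\lceil1/\epsilon\rceil$. An \emph{$\epsilon$-schedule} is a sequence $\sigma$ of integers $0\le\sigma_1\le\dots\le\sigma_r\le L$. The number of schedules is
\begin{equation}\label{eq:count}
\binom{L+r}{r}\le(14/\epsilon)^r ,
\end{equation}
because $(L+r)/r\le5/\epsilon$ for $r\ge1$.

Given $i$, $\sigma$ and an ordered set $S$, we \emph{scan} $S$ as follows. We maintain a set $A$ of kept elements, a set $X$ of dropped elements and a counter $c$, starting from $A=X=\emptyset$ and $c=0$. The next element $e$ is \emph{large} if $\Delta_ef_i(A)>1/L$, and \emph{small} otherwise.
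\begin{itemize}
\item If $e$ is large, $|X|<r$ and $\sigma_{|X|+1}=c$, we add $e$ to $X$.
\item Otherwise we add $e$ to $A$, and we increase $c$ by one if $e$ is large.
\end{itemize}
Let $A_{i,\sigma}(S)$ and $X_{i,\sigma}(S)$ be the final sets. They partition $S$, and $|X_{i,\sigma}(S)|\le r$. Since $f_i$ takes values in $[0,1]$, we always have $c<L$.

\begin{lemma}\label{lem:sched}
For every ordered set $S$, every $i$ and every $|Z|\le r$, there is a schedule $\sigma$ such that $X_{i,\sigma}(S)\subseteq Z$ and every element of $Z\cap A_{i,\sigma}(S)$ was small when scanned. For this schedule,
\[
f_i(S\setminus Z)\ge f_i(A_{i,\sigma}(S))-r/L .
\]
\end{lemma}
\begin{proof}
Consider the modified scan that drops an element exactly when it is large and belongs to $Z$. Let $\sigma_j$ be the value of the counter at its $j$-th drop, and let $\sigma_j=L$ if there is no $j$-th drop. This is a schedule.

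We check by induction that the scan with $\sigma$ makes the same decisions. Both scans keep every small element, and both keep everything once $|X|=r$. Suppose that $e$ is large and $|X|<r$. If the modified scan drops $e$, then $\sigma_{|X|+1}=c$. If it keeps $e$, its counter increases before any further drop, so $\sigma_{|X|+1}>c$. The two scans therefore agree.

Finally, $S\setminus Z=A_{i,\sigma}(S)\setminus Z$, and Lemma~\ref{lem:loss} gives the inequality.
\end{proof}

\sg is presented in Alg.~\ref{alg:greedy}. It greedily decreases the potential
\[
\Phi(S)=\sum_{i\in[m]}\sum_{\sigma}\big(r+1-|X_{i,\sigma}(S)|\big)\big(1-f_i(A_{i,\sigma}(S))\big).
\]
Because of the first factor, an element makes progress on a term even when the schedule drops it. We write $S+e$ for $S$ with $e$ appended at the end.

\begin{algorithm}[h]
\caption{\sg}\label{alg:greedy}
\textbf{Input} $V,\{f_i\}_{i\in[m]},r,\epsilon$
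\begin{algorithmic}[1]
\State $S=$ the empty sequence
\While{$\Phi(S)>1/L$}
  \If{$S$ contains all of $V$} \textbf{return} ``infeasible''
  \EndIf
  \State $S=S+e$, where $e\in V\setminus S$ minimizes $\Phi(S+e)$
\EndWhile
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:progress}
On a feasible instance, every ordered set $S$ satisfies
\[
\sum_{e\in S^*\setminus S}\big(\Phi(S)-\Phi(S+e)\big)\ge\Phi(S).
\]
\end{lemma}
\begin{proof}
We prove the inequality for each term of $\Phi$. Let $A=A_{i,\sigma}(S)$, $X=X_{i,\sigma}(S)$, $b=r-|X|$ and $D=1-f_i(A)$. The term equals $(b+1)D$.

The scan of $S+e$ extends the scan of $S$ by one step. If $e$ is kept, the term decreases by $(b+1)\Delta_ef_i(A)$. If $e$ is dropped, it decreases by $D$. In both cases the decrease is at least
\[
(b+1)\min\Big\{\Delta_ef_i(A),\frac D{b+1}\Big\}.
\]
By Lemma~\ref{lem:key} with $\theta=D/(b+1)$, this expression sums to at least $(b+1)D$ over $e\in S^*\setminus X$. It vanishes for $e\in A$, so its sum over $S^*\setminus S$ is the same.
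\end{proof}

\begin{theorem}\label{thm:greedy}
\sg has ratio $\ln m+(r+1)\big(5+\ln\frac1\epsilon\big)$ with slack $\epsilon$.
\end{theorem}
\begin{proof}
If the algorithm returns $S$, then $\Phi(S)\le1/L$, and hence
\begin{equation}\label{eq:final}
f_i(A_{i,\sigma}(S))\ge1-1/L\qquad\text{for all }i,\sigma .
\end{equation}
Lemma~\ref{lem:sched} gives $f_i(S\setminus Z)\ge1-(r+1)/L\ge1-\epsilon$ for all $i$ and $|Z|\le r$.

Now let the instance be feasible. By Lemma~\ref{lem:progress}, $\Phi(S)>0$ implies $S^*\not\subseteq S$, so the algorithm does not report infeasibility. By the same lemma, each step multiplies $\Phi$ by at most $1-1/\OPT$. Before the last step we have $\Phi>1/L$, and therefore
\[
|S|\le1+\OPT\cdot\ln(L\,\Phi(\emptyset)).
\]
Using $(L+r)/(r+1)\le3/\epsilon$ and $(r+1)^2\le\eu^{r+1}$, we get
\[
L\,\Phi(\emptyset)\le m(r+1)L\binom{L+r}{r}=m(r+1)^2\binom{L+r}{r+1}\le m\Big(\frac{3\eu^2}{\epsilon}\Big)^{r+1}.
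\]
The bound follows because $\OPT\ge1$ and $1+\ln(3\eu^2)<5$.
\end{proof}

\paragraph{Query Complexity.}
We store the state of every scan. Each step then needs one query for each function, schedule and candidate element. By \eqref{eq:count}, each $f_i$ is queried $O(n^2(14/\epsilon)^r)$ times.

\section{Algorithm for general $r$ (\rw)}

The ratio of \sg is linear in $r$, because it pays the logarithm of the number of schedules. \rw runs \sg only with the coarse slack $(r+1)\alpha$, and skips it when this number is at least $1$. It then reaches slack $\alpha$ by rounding a fractional solution. The rounding exploits Lemma~\ref{lem:key}: if a removal takes $b$ of the rounded elements, we may cap all marginal gains at about $\alpha/(b+1)$. The stronger concentration given by this cap pays for those $b$ elements.

\subsection{Anchors}

The following definition records what we need from the first stage.

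\begin{mydef}
A \textbf{$\delta$-anchor system} consists of a set $S_0$ and families $\mathcal C_1,\dots,\mathcal C_m$ of subsets of $S_0$ such that, for every $i$,
\begin{itemize}
\item $f_i(C)\ge1-\delta$ for all $C\in\mathcal C_i$, and
\item every set of at most $r$ elements is disjoint from some $C\in\mathcal C_i$.
\end{itemize}
Its \emph{size} is $M=\sum_i|\mathcal C_i|$.
\end{mydef}

The \emph{trivial system} has $S_0=\emptyset$, $\mathcal C_i=\{\emptyset\}$, $\delta=1$ and $M=m$.

\begin{lemma}\label{lem:anchor}
If \sg with slack $\epsilon$ returns $S_0$, then one can construct a $2\epsilon$-anchor system on $S_0$ of size $M\le m(14/\epsilon)^{2r}$, in time $(14/\epsilon)^{2r}\poly(n,m)$.
\end{lemma}
\begin{proof}
Fix $i$ and $\sigma$. Let $A=A_{i,\sigma}(S_0)$, and give each $e\in A$ the weight $\mu_e=\Delta_ef_i(A_{<e})$. Split the small elements of $A$ into consecutive groups, closing a group as soon as its weight exceeds $1/L$. Every group has weight at most $2/L$. The total weight is at most $1$, so fewer than $L$ groups are closed, and there are at most $L$ groups in all.

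Put into $\mathcal C_i$ every set obtained from $A$ by removing at most $r$ groups. This adds at most $\sum_{j\le r}\binom Lj\le\binom{L+r}r$ sets for each $\sigma$, so \eqref{eq:count} gives the bound on $M$. By \eqref{eq:final} and Lemma~\ref{lem:loss}, each of these sets has value at least $1-(2r+1)/L\ge1-2\epsilon$.

Given $|Z|\le r$, take the schedule from Lemma~\ref{lem:sched}. All elements of $Z\cap A$ are small. Removing the groups that contain them gives a member of $\mathcal C_i$ disjoint from $Z$.
\end{proof}

\subsection{Rounding}

Fix a $\delta$-anchor system of size $M$. Define
\[
\Lambda=40\Big\lceil1+\ln M+\frac\delta\alpha\Big\rceil,
\qquad
g_{i,j}(e,A)=\min\Big\{1,\frac{2j}{\alpha}\,\Delta_ef_i(A)\Big\}\quad(1\le j\le r+1).
\]
The next lemma rounds an arbitrary fractional vector so that little capped marginal gain is left after any removal. The number $\Lambda$ depends on $r$ only through the anchor system.

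\begin{lemma}\label{lem:round}
Let $S_0\subseteq H\subseteq V$ and $U=V\setminus H$. Let $p\in[0,1]^U$ and $B>0$ satisfy $\sum_{e\in U}p_e\le B$. In deterministic time $M\,2^{O(r)}\poly(n)$ one can find $R\subseteq U$ with $|R|\le2B$ such that $S=H\cup R$ has the following property. For all $i\in[m]$ and $|Z|\le r$, with $j=|Z\cap R|+1$,
\[
\sum_{e\in U}p_e\,g_{i,j}(e,S\setminus Z)\le\frac{\Lambda j}2 .
\]
\end{lemma}
\begin{proof}
Take $\mathcal Q$ from Fact~\ref{fact:bias} with $W=V$ and $\eta=2^{-r-3}$. A \emph{test} is a tuple $\tau=(i,C,j,Q)$ with $C\in\mathcal C_i$, $1\le j\le r+1$ and $Q\in\mathcal Q$.

\emph{Construction.} We process $U$ in a fixed order and decide whether each element joins $R$. When we reach $e$, let $R_{<e}$ be the set chosen so far. For each test put
\[
g_e^\tau=\begin{cases}g_{i,j}\big(e,\,C\cup(Q\cap R_{<e})\big)&\text{if }e\in Q,\\0&\text{otherwise.}\end{cases}
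\]
At every moment, define
\[
\Psi_\tau=\prod_{e\text{ processed}}\Big(1+\frac{p_eg_e^\tau}2\Big)\prod_{e\in R}\Big(1-\frac{g_e^\tau}2\Big)
\]
and
\[
\Psi=\frac1B\Big(|R|+\sum_{e\text{ unprocessed}}p_e\Big)+\frac1{M|\mathcal Q|}\sum_{\tau=(i,C,j,Q)}2^{-j}\,\Psi_\tau .
\]
Initially $\Psi\le2$. Suppose that the next element $e$ joined $R$ with probability $p_e$. The first part of $\Psi$ would be unchanged in expectation. Each $\Psi_\tau$ would be multiplied in expectation by $(1+p_eg_e^\tau/2)(1-p_eg_e^\tau/2)\le1$. Hence one of the two decisions does not increase $\Psi$, and we take that decision. At the end $\Psi\le2$, and in particular $|R|\le2B$. There are $M(r+1)|\mathcal Q|$ tests, which gives the running time.

\emph{Analysis.} Fix $i$ and $Z$. Let $Y=Z\cap R$, $j=|Y|+1$ and $\gamma_e=g_{i,j}(e,S\setminus Z)$. Choose $C\in\mathcal C_i$ disjoint from $Z$, and consider the tests $\tau=(i,C,j,Q)$ for $Q\in\mathcal Q$. For each of them, telescoping gives
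\[
\sum_{e\in R}g_e^\tau\le\frac{2j}\alpha\big(f_i(C\cup(Q\cap R))-f_i(C)\big)\le\frac{2j\delta}\alpha .
\]
Suppose that $Q\cap Y=\emptyset$. Then $C\cup(Q\cap R)\subseteq S\setminus Z$, so submodularity gives $g_e^\tau\ge\gamma_e$ for all $e\in Q\cap U$. For $y\in[0,1]$ we have $1+y/2\ge\exp(y/3)$ and $1-y/2\ge\exp(-y)$. Thus the final value of $\Psi_\tau$ satisfies
\begin{equation}\label{eq:test}
\Psi_\tau\ge\exp\Big(\frac13\sum_{e\in Q\cap U}p_e\gamma_e-\frac{2j\delta}\alpha\Big).
\end{equation}

Now let $Q$ be uniform in $\mathcal Q$. Since $\eta\le2^{-j}/4$, Fact~\ref{fact:bias} gives
\[
2^{-j}\le\Pr[Q\cap Y=\emptyset]\le\tfrac94\,2^{-j},
\qquad
\Pr[Q\cap Y=\emptyset,\ e\in Q]\ge\tfrac34\,2^{-j}\quad(e\notin Y).
\]
So, conditioned on $Q\cap Y=\emptyset$, each $e\in U\setminus Y$ lies in $Q$ with probability at least $1/3$. Put $\Gamma=\sum_{e\in U\setminus Y}p_e\gamma_e$. By \eqref{eq:test} and Jensen's inequality,
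\[
2\ \ge\ \Psi\ \ge\ \frac{2^{-j}}M\,\Pr[Q\cap Y=\emptyset]\ \mathbb E[\Psi_\tau\mid Q\cap Y=\emptyset]\ \ge\ \frac{4^{-j}}M\exp\Big(\frac\Gamma9-\frac{2j\delta}\alpha\Big).
\]
Hence
\[
\Gamma\le9\ln(2M)+9j\ln4+18j\delta/\alpha\le j\,(19+9\ln M+18\delta/\alpha).
\]
The elements of $Y$ contribute less than $j$ to $\sum_{e\in U}p_e\gamma_e$. That sum is therefore at most $20j(1+\ln M+\delta/\alpha)\le\Lambda j/2$.
\end{proof}

\subsection{The algorithm and its guarantee}

\rw is presented in Alg.~\ref{alg:rw}. It guesses $k=\OPT$ and keeps a weight $w_e$ for each element, with total $w(V)$. In each iteration it rounds the scaled weights and uses schedules to test the result. If the test finds a damaging removal, the algorithm raises the weights of the elements that would repair it.

\begin{algorithm}[h]
\caption{\rw}\label{alg:rw}
\textbf{Input} $V,\{f_i\}_{i\in[m]},r,\alpha$
\begin{algorithmic}[1]
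\If{$(r+1)\alpha<1$}
  \State Run \sg with $\epsilon=(r+1)\alpha$; if it reports infeasibility, \textbf{return} ``infeasible''
  \State Build the anchor system of Lemma~\ref{lem:anchor} on its output $S_0$
\Else
  \State Take the trivial anchor system
\EndIf
\For{$k=1,\dots,n$}
  \State $w_e=1$ for all $e\in V$
  \For{$\lfloor6k\ln n\rfloor+1$ iterations}
    \State $p_e=\Lambda k\,w_e/w(V)$ for all $e$;\quad $H=S_0\cup\{e:p_e\ge1\}$;\quad $U=V\setminus H$
    \State Compute $R$ by Lemma~\ref{lem:round} with $B=\Lambda k$;\quad $S=H\cup R$, in any order
    \If{$f_i(A_{i,\sigma}(S))\ge1-\frac\alpha2$ for all $i$ and all $\frac\alpha2$-schedules $\sigma$} \textbf{return} $S$\label{line:check}
    \EndIf
    \State Take a violating pair $(i,\sigma)$;\quad $Z=X_{i,\sigma}(S)$;\quad $j=|Z\cap R|+1$
    \State $w_e=w_e\big(1+g_{i,j}(e,S\setminus Z)\big)$ for all $e\in U$
  \EndFor
\EndFor
\State \textbf{return} ``infeasible''
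\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mwu}
On a feasible instance, \rw returns a set in an iteration with $k\le\OPT$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:greedy}, the first stage does not report infeasibility. Suppose that the algorithm reaches $k=\OPT$ and that the test in line~\ref{line:check} fails in every iteration for this $k$. Consider one such iteration, and let $\gamma_e=g_{i,j}(e,S\setminus Z)$.

We have $Z\subseteq S$, $|Z|\le r$ and $f_i(S\setminus Z)<1-\alpha/2$. Apply Lemma~\ref{lem:key} with
\[
A=S\setminus Z,\qquad X=Z\cap H,\qquad b=j-1,\qquad\theta=\frac\alpha{2j}.
\]
This is allowed because $|X|+b=|Z|$. Dividing by $\theta$ gives $\sum_{e\in S^*\setminus X}\gamma_e\ge j$. The elements of $H\setminus X$ lie in $A$ and have $\gamma_e=0$, so
\[
\sum_{e\in S^*\cap U}\gamma_e\ge j .
\]
Since $1+y\ge2^y$ on $[0,1]$, the update multiplies $\prod_{e\in S^*}w_e$ by at least $2^j$.

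By Lemma~\ref{lem:round}, the same update multiplies $w(V)$ by
\[
1+\frac1{\Lambda k}\sum_{e\in U}p_e\gamma_e\ \le\ 1+\frac j{2k}\ \le\ \exp\Big(\frac j{2k}\Big).
\]
Let $J$ be the sum of the values $j$ over all iterations for this $k$. After these iterations,
\[
2^J\le\prod_{e\in S^*}w_e\le w(V)^k\le n^k\exp(J/2).
\]
Thus $J\le k\ln n/(\ln2-\frac12)\le6k\ln n$. But every iteration has $j\ge1$, and there are more than $6k\ln n$ iterations. This is a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all $r\ge0$ and $\alpha\in(0,1)$, the deterministic algorithm \rw has ratio
\[
O\big(\ln m+\rho(r,\alpha)\big)
\]
with slack $\alpha$, and it runs in time $(2/\alpha)^{O(r)}\poly(n,m)$. In particular, its ratio is $O(\ln m+1/\alpha)$ for every $r$.
\end{theorem}
\begin{proof}
A set that passes line~\ref{line:check} is $(r,\alpha)$-robust, by Lemma~\ref{lem:sched} with $\epsilon=\alpha/2$. At most $\Lambda k$ elements have $p_e\ge1$, and $|R|\le2\Lambda k$. So on a feasible instance, Lemma~\ref{lem:mwu} shows that the algorithm returns a set with
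\[
|S|\le|S_0|+3\Lambda\cdot\OPT .
\]
Write $\rho=\rho(r,\alpha)$, and let $s$ be as in \eqref{eq:rho}.

If $(r+1)\alpha\ge1$, then $\rho=1/\alpha$. The trivial system gives $S_0=\emptyset$ and $\Lambda=O(\ln m+1/\alpha)$.

If $(r+1)\alpha<1$, then $s=r+1$ and the first stage has $\epsilon=\alpha s$. Theorem~\ref{thm:greedy} gives $|S_0|\le(\ln m+5\rho)\OPT$. Lemma~\ref{lem:anchor} gives
\[
\frac\delta\alpha=2s\le2\rho,\qquad\ln M\le\ln m+2r\ln\frac{14}{\alpha s}\le\ln m+6\rho .
\]
Hence $\Lambda=O(\ln m+\rho)$ in this case too. The running time is bounded next.
\end{proof}

\paragraph{Query Complexity.}
The first stage has $\epsilon\ge\alpha$. It therefore takes time $(14/\alpha)^{2r}\poly(n,m)$, and $M\le m(14/\alpha)^{2r}$. There are $O(n^2\ln(2n))$ iterations after it. Each spends time $M\,2^{O(r)}\poly(n)$ on rounding and $(28/\alpha)^r\poly(n,m)$ on line~\ref{line:check}. The total time, and so the number of queries, is $(2/\alpha)^{O(r)}\poly(n,m)$. Every number used is given by an arithmetic expression of this size in $\alpha$ and the oracle values. For rational data of polynomial length, a bound of the same form thus holds for bit operations.

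\paragraph{Integer-valued functions.}
Suppose that the original functions and thresholds are integers, with all $T_i\le T$. With $\alpha=1/(2T)$, every $(r,\alpha)$-robust set meets the thresholds exactly. Theorem~\ref{thm:main} then gives a true approximation algorithm, with ratio $O(\ln m+\min\{T,(r+1)\ln(2T)\})$ and time $(2T)^{O(r)}\poly(n,m)$.

\section{Conclusion}

We gave a deterministic bicriteria algorithm for \rfd with ratio $O(\ln m+\rho(r,\alpha))$ and running time $(2/\alpha)^{O(r)}\poly(n,m)$. For small $\alpha$, the exponent of the query complexity is optimal up to a constant factor. Under a standard complexity assumption, so is the ratio when $r$ is polylogarithmic in $m/\alpha$. We do not claim that the ratio is optimal for larger $r$, where time exponential in $r$ may allow better algorithms. The results are theoretical: we have not optimized the constants or evaluated the algorithms experimentally.

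\appendix
\section{Hardness and query complexity of \rfd}

Both constructions take a minimum of \emph{modular} functions, by which we mean functions $h(A)=h(\emptyset)+\sum_{e\in A}h_e$ with $h(\emptyset)\ge0$ and all $h_e\ge0$. Such a minimum is nonnegative and monotone. We say that $h$ \emph{dominates} $h'$ if $h_e\ge h'_e$ for all $e$. In that case
\begin{equation}\label{eq:dom}
h(A)+h'(B)\ge h(A\cap B)+h'(A\cup B),
\end{equation}
because the difference of the two sides is $\sum_{e\in A\setminus B}(h_e-h'_e)$. In particular, the minimum of modular functions that form a chain under domination is submodular.

\subsection{Proof of Theorem~\ref{thm:query}}

\begin{proof}
Let $q=\lfloor r/(4\alpha)\rfloor$ and $u=\lfloor\lambda(q+r)/\alpha\rfloor+1$. Then $2\alpha\le r/(2q)\le1$. The ground set is the disjoint union of sets $K$ and $E$ with $|K|=q+r$ and $|E|=u+r$, so $n=O(\lambda r/\alpha^2)$. For an $r$-subset $X$ of $K$, define
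\[
h(A)=\frac{|A\cap K|}q+\frac{|A\cap E|}u,\qquad
h_X(A)=1-\frac r{2q}+\frac{|A\cap X|}q+\frac{|A\cap E|}u .
\]
Let $f=\min\{1,h\}$ and $f_X=\min\{1,h,h_X\}$. Both are monotone and submodular by \eqref{eq:dom}. Both instances are feasible, since $E$ is $(r,0)$-robust.

Call a set \emph{short} if its size is at most $\lambda(q+r)$. The set $K$ is $(r,0)$-robust for $f$, so on $f$ the algorithm returns a short set with probability at least $2/3$. On the other hand, every short set $S$ satisfies
\[
f_X(S\setminus X)\le1-2\alpha+|S|/u<1-\alpha .
\]
So on $f_X$ the algorithm returns a short set with probability at most $1/3$. Run the algorithm on $f$ and on $f_X$ with the same random bits. It follows that, for every $X$, the run on $f$ queries a set $A$ with $f_X(A)\ne f(A)$ with probability at least $1/3$.

Fix $A$ and put $Y=K\setminus A$. If $f_X(A)\ne f(A)$, then $h_X(A)<1$ and $h_X(A)<h(A)$. The first inequality gives $|X\cap Y|>r/2$. The second gives $|Y|<3r/2$, and hence $|Y|/|K|\le6\alpha$.

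Now let $X$ be uniformly random, and list its elements in random order. A union bound over the sets of $\lceil r/2\rceil$ positions that could fall in $Y$ shows that
\[
\Pr_X[f_X(A)\ne f(A)]\le2^r(6\alpha)^{r/2}=(24\alpha)^{r/2}.
\]
The queries made on $f$ are independent of $X$. If there are at most $t$ of them, then $t\,(24\alpha)^{r/2}\ge1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

A \textsc{Label Cover} instance consists of a bipartite multigraph with a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi:\Sigma\to\Sigma$ for each edge $(u,v)$. Labels $x$ for $u$ and $y$ for $v$ are \emph{consistent} on this edge if $\pi(x)=y$. The \emph{value} is the maximum, over all labelings, of the probability that a random edge has consistent labels. The size $N$ bounds the numbers of vertices, edges and labels.

\begin{fact}[{\cite[Corollary 1.4]{ds}}]\label{fact:lc}
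For every constant $\kappa>0$, it is NP-hard to decide whether a \textsc{Label Cover} instance of size $N$ has value $1$ or value at most $(\log N)^{-\kappa}$.
\end{fact}

We may assume that $N$ is large, that no vertex is isolated, and that every edge has positive probability and at least one consistent pair. All implicit constants in the next lemma are absolute.

\begin{lemma}\label{lem:red}
There is an absolute integer constant $c_1$ with the following property. Let a \textsc{Label Cover} instance of size $N$, an integer $0\le r\le N$, and a rational $a\in[1/N,1)$ be given. One can compute an integer $d=\Theta(\ln N+\rho(r,a))$ and a feasible \rfd instance with $r$ removals and at most $N^{c_1}$ functions such that:
\begin{enumerate}
\item if the value is $1$, then $\OPT\le5N$;
\item if the value is at most $1/d^2$, then every $(r,a)$-robust set has size at least $dN/2$.
\end{enumerate}
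The ground set has size $N^{O(1)}$. The construction and each oracle call take time polynomial in $2^d$ and the input length.
\end{lemma}

The reduction of \cite{ly} uses $2^{O(d)}$ covering constraints for each edge to obtain a gap of $\Omega(d)$. We encode all these constraints in one submodular function. The removal set then selects which constraint is checked.

\begin{proof}
\emph{Step 1: parameters.} For $d\ge\log_2N$, Fact~\ref{fact:bias} with $\eta=2^{-d-1}$ gives a family $\mathcal P$ of subsets of $\Sigma$ with the following property:
\begin{quote}
$(*)$ If $I,J\subseteq\Sigma$ are disjoint and $|I|+|J|\le d$, then some $P\in\mathcal P$ avoids $I$ and contains $J$.
\end{quote}
Moreover, $|\mathcal P|\le2^{c_0d/6}$ for an absolute constant $c_0\ge16$.

If $r\ge1$ and $a\le1/8$, put
\[
t=\min\Big\{r,\Big\lfloor\frac1{8a}\Big\rfloor\Big\},\qquad
q=\big\lfloor(2ta)^{-1/2}\big\rfloor\ge2,\qquad
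d=\Big\lfloor\frac{t\log_2q}{c_0}\Big\rfloor .
\]
With $s=\min\{r+1,1/a\}$, we have $s/16\le t\le s$ and $\log_2q=\Theta(1+\ln\frac1{as})$. Hence $t\log_2q=\Theta(\rho(r,a))$.

We are in \emph{Case A} if these numbers are defined and $d\ge\log_2N$. In this case let $K=[t]\times[q]$, so that $|K|\le1/a\le N$.

Otherwise we are in \emph{Case B}, and $\rho(r,a)=O(\ln N)$. Indeed, $\rho(0,a)\le1+\ln N$; if $a>1/8$ then $\rho(r,a)\le8$; and in the remaining situation $t\log_2q=O(\ln N)$. In Case B we instead set $t=0$, $K=\emptyset$ and $d=\lceil\log_2N\rceil$.

In both cases $d\ge\log_2N$ and $d=\Theta(\ln N+\rho(r,a))$.

\medskip
\emph{Step 2: elements.} Let $\nu(v)$ be the probability that a random edge contains $v$, so that $\sum_v\nu(v)=2$. Make $\lceil N\nu(v)\rceil$ copies of each vertex $v$. There are at most $3N$ copies in total. For each copy $v'$ and each label $x$, create an element $(v',x)$. The elements of $K$ also belong to the ground set.

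A \emph{link} consists of an edge $(u,v)$ with map $\pi$, a copy $u'$ of $u$, and a copy $v'$ of $v$. There are at most $N^3$ links. For a given link, let $E=\{u',v'\}\times\Sigma$. For $P\in\mathcal P$, let
\[
H_P=\{(u',x):\pi(x)\text{ is defined and lies in }P\}\cup\{(v',y):y\notin P\}.
\]
A consistent pair in $E$ meets every $H_P$. Conversely, a subset of $E$ with fewer than $d$ elements and no consistent pair misses some $H_P$. To see this, apply $(*)$ with $I$ the image under $\pi$ of its labels at $u'$, and $J$ its set of labels at $v'$.

\medskip
\emph{Step 3: functions.} For each link we build monotone submodular functions, with values in $[0,1]$, that have two properties.
\begin{itemize}
\item[(P1)] Suppose that $S\supseteq K$ and $S\cap E$ contains a consistent pair. Then every function of the link equals $1$ on $S\setminus Z$, for all $|Z|\le t$.
\item[(P2)] Suppose that $|S\cap E|<d$ and $S\cap E$ contains no consistent pair. Then some function of the link is less than $1-a$ on $S\setminus Z$, for some $|Z|\le t$.
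\end{itemize}
In Case B, take the functions $\min\{1,|A\cap H_P|\}$ for $P\in\mathcal P$. Both properties follow from Step 2, and there are $N^{O(1)}$ functions in total.

In Case A we use one function for each link. We first choose a code in $[q]^t$ with Hamming distance at least $t/4$. Writing $\mathrm H$ for binary entropy, a ball of radius $t/4$ contains at most
\[
2^{\mathrm H(1/4)t}(q-1)^{t/4}\le\big(1.76\,(q-1)^{1/4}\big)^t\le q^{5t/6}
\]
words. The last inequality uses $1.76\le2^{5/6}$ for $q=2$, and $1.76\le3^{7/12}$ for $q\ge3$. The greedy Gilbert--Varshamov construction therefore finds at least $q^{t/6}\ge|\mathcal P|$ codewords, in time $q^{O(t)}=2^{O(d)}$.

Assign distinct codewords to the members $P$ of $\mathcal P$, and let $X_P\subseteq K$ be the graph of the codeword of $P$. Then $|X_P|=t$, and $|X_{P'}\setminus X_P|\ge t/4$ for $P\ne P'$.

Put $\omega=\frac1{t(q-1)}$ and $\beta=\frac1{tq^2}$. The choices of $q$ and $d$, with $c_0\ge16$, give
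\begin{equation}\label{eq:par}
\omega(|K|-t)=1,\qquad 2a\le\beta\le\omega,\qquad 4d\beta\le\frac{\log_2q}{4q^2}\le\frac{\omega t}4 .
\end{equation}
Define
\begin{align*}
h_0(A)&=\omega|A\cap K|+\beta|A\cap E|,\\
h_P(A)&=1-\beta+\omega|A\cap X_P|+\beta|A\cap H_P|+\frac\beta{2d}\,|A\cap(E\setminus H_P)|,\\
f(A)&=\min\Big\{1,\ h_0(A),\ \min_{P\in\mathcal P}h_P(A)\Big\}.
\end{align*}

We check that $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$. The function $h_0$ dominates every $h_P$, and all of them dominate the constant $1$. So \eqref{eq:dom} settles every case except that in which $f(A)=h_P(A)$ and $f(B)=h_{P'}(B)$ with $P\ne P'$. In that case $h_P(A)\le1$, which forces $|A\cap E|\le2d$. By \eqref{eq:par},
\begin{align*}
h_0(A\cap B)&\le\omega|K\setminus(X_P\cup X_{P'})|+\omega|A\cap X_P|+\omega|B\cap X_{P'}|+2d\beta\\
&\le1-\frac{\omega t}4+2d\beta+\omega|A\cap X_P|+\omega|B\cap X_{P'}|\\
&\le1-2\beta+\omega|A\cap X_P|+\omega|B\cap X_{P'}|\\
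&\le h_P(A)+h_{P'}(B)-1 .
\end{align*}
Since $f(A\cap B)\le h_0(A\cap B)$ and $f(A\cup B)\le1$, the function $f$ is submodular.

For (P1), we have $h_0(S\setminus Z)\ge\omega(|K|-t)=1$. For every $P$, the set $S$ contains at least $t+1$ elements of $X_P\cup H_P$. One of them survives and contributes at least $\beta$, so $h_P(S\setminus Z)\ge1$.

For (P2), choose $P$ with $S\cap H_P=\emptyset$ and take $Z=X_P$. Then
\[
f(S\setminus Z)\le1-\beta+\frac\beta{2d}|S\cap E|<1-\frac\beta2\le1-a .
\]

\medskip
\emph{Step 4: the remaining removals.} In both cases, add a set $K_0$ of $r-t$ new elements, and replace each function $f$ by
\[
A\mapsto\min\{1,\,f(A\setminus K_0)+|A\cap K_0|\}.
\]
This preserves monotonicity and submodularity. If $S$ was $(t,0)$-robust before the change, then $S\cup K_0$ is $(r,0)$-robust after it. If $S$ is $(r,a)$-robust after the change, then $S\setminus K_0$ was $(t,a)$-robust before it. By (P1), the whole ground set is feasible.

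\medskip
\emph{Step 5: the gap.} Suppose that the value is $1$. Select $K$, $K_0$, and for each copy the label of its vertex in a satisfying labeling. By (P1) this set is $(r,0)$-robust, and its size is at most $5N$.

Conversely, let $S$ be $(r,a)$-robust with $|S|<dN/2$. For each vertex $v$, choose a copy with the fewest labels in $S$, and let $\mathcal L_v$ be its set of labels. Then
\[
\mathbb E_{(u,v)}\big[|\mathcal L_u|+|\mathcal L_v|\big]=\sum_v\nu(v)|\mathcal L_v|\le\frac{|S|}N<\frac d2 .
\]
By Markov's inequality, a random edge has $|\mathcal L_u|+|\mathcal L_v|<d$ with probability greater than $1/2$. For every such edge, (P2) applied to the link of the chosen copies shows that the two lists contain a consistent pair. Give each vertex a uniformly random label from its list, or any label if the list is empty. Every such edge is then satisfied with probability at least $4/d^2$. The value is therefore greater than $2/d^2$, which proves the second claim.
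\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a \textsc{Label Cover} instance of size $N$, let $\ell=N^{2c_1+2}$ and compute $m,r,\alpha$. Put $a=\max\{\alpha,1/N\}$. For large $N$ we have $r+1\le\sqrt N$, so Lemma~\ref{lem:red} applies. It produces an integer $d$ and an instance with $m_0\le N^{c_1}$ functions.

If $a\ne\alpha$, then $N=1/a<1/\alpha\le\ell^2$, and both $\rho(r,a)$ and $\rho(r,\alpha)$ are $\Theta((r+1)\ln N)$. Also $\ln m\le2\ln\ell=O(\ln N)$. So in all cases
\[
c'\big(\ln m+\rho(r,\alpha)\big)\ \le\ d\ =\ O\big(\ln N+\rho(r,\alpha)\big)
\]
for an absolute constant $c'>0$. In particular $d\le(\ln N)^{O(1)}$, with an exponent that depends only on the function $r$. We choose $\kappa$ in Fact~\ref{fact:lc} so that $(\log N)^{-\kappa}\le1/d^2$ for large $N$.

Next we make the number of functions exactly $m$. If $m\ge m_0$, we add constant functions equal to $1$. Since $\alpha\le a$, every $(r,\alpha)$-robust set is $(r,a)$-robust.

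If $m<m_0$, then $\alpha\le m/\ell\le N^{-c_1-1}$, so $m_0\alpha\le1/N\le a$. We replace the $m_0$ functions by their average, and then add constant functions as before. The $(r,0)$-robust sets do not change. If the average is at least $1-\alpha$ on some set, then each original function is at least $1-m_0\alpha\ge1-a$ on it. So every $(r,\alpha)$-robust set of the new instance is again $(r,a)$-robust for the old one.

Let $c=c'/11$ and run the assumed algorithm. If the value is $1$, it returns a set of size at most $5Nd/11<dN/2$. If the value is at most $(\log N)^{-\kappa}$, it returns a set of size at least $dN/2$. It therefore decides the problem of Fact~\ref{fact:lc}.

The construction and each oracle call take time $2^{O(d)}\poly(N)$. This is always quasi-polynomial in $N$, and it is polynomial when $\rho(r,\alpha)=O(\ln\ell)$. Both claims follow.
\end{proof}

\end{document}
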